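# Size of regret-preserving reductions to the assignment and weighted matching problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies reductions that translate solutions and scenarios separately without increasing regrets, as the classical reduction from shortest path to assignment does. We consider set partitioning problems with an *outside option*, that is, one extra set covering everything. If such a problem reduces to weighted perfect matching in an arbitrary graph, we show that it also reduces to shortest path, with a quasi-polynomial increase in size. We further show that such reductions to weighted matching need $2^{\Omega(n)}$ vertices for the $n\times n$ assignment problem with an outside option, and for minimum $s$–$t$ cut in certain sparse graphs on $n$ vertices. Both bounds are unconditional and tight up to the constant in the exponent.

**Keywords:** assignment problem, weighted matching, min-max regret, reduction, minimum cut, lower bound.

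## 1 Introduction

In min-max regret optimization, costs depend on a scenario, and one seeks a solution whose largest excess over the optimum is as small as possible. Two problems can be compared in this setting by a reduction that translates solutions and scenarios separately and increases no regret. One such reduction serves all scenario sets at once and preserves approximation ratios. Aissi, Bazgan and Vanderpooten [1] showed that the construction of Hoffman and Markowitz [9] has this property. They used it to carry hardness results from shortest path to assignment, and hence to weighted matching.

Suppose now that the decision maker may also discard the problem and pay a lump sum that depends on the scenario. For shortest path, this *outside option* is just one more arc. Thus every problem that reaches assignment by way of shortest path does so together with its outside option. We ask whether any other problem does, even when the target is weighted matching in a non-bipartite graph.

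Lower bounds are known for several related models. Jerrum and Snir [10] proved that $(\min,+)$ circuits for assignment have exponential size, and Fiorini and Pashkovich [6] proved the same for projections of path polytopes (see also [8]). Korhonen [12] treated such circuits for stable sets. Grochow [7] ruled out small monotone projections of the permanent for problems of large extension complexity. The matching polytope itself has exponential extension complexity [14], but its cones at vertices have compact formulations [15]. This gives an obstruction for problems whose cones do not, such as odd cuts [16]. Neither extension complexity argument applies to a problem with a compact linear program, and the two problems of Section 5 have such programs.

In this paper, we answer the question for all set partitioning problems, up to a quasi-polynomial change in size. If the version with an outside option reduces to weighted matching, then the problem reduces to shortest path. This is a converse to the reduction used in [1].

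The same analysis gives exponential lower bounds for assignment with an outside option and for minimum $s$–$t$ cut. For cuts, a conditional obstruction was already available. With a constant number of scenarios, min-max regret $s$–$t$ cut is strongly *NP*-hard [2], whereas matching can be solved in randomized pseudo-polynomial time by the method of [13]. Our bounds use no complexity assumption, and restrict neither the size of the costs nor the time needed to compute the reduction.

The final counting arguments are those of [10, 12]. The new step is to obtain the decompositions they require from a matching instance, in spite of its odd-set constraints.

Section 2 gives the definitions. Section 3 develops the decomposition, which is applied to set partitioning in general (Section 4) and then to assignments and cuts (Section 5). Section 6 concludes.

## 2 Preliminaries

An *instance* is a nonempty set $X$ of 0/1 vectors, called solutions, which we identify with their supports. A *scenario* is a nonnegative real cost vector $\ell$. The value and the regret of $x\in X$ are

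$$val(x,\ell)=\ell\cdot x,\qquad R(x,\ell)=val(x,\ell)-opt(\ell),$$

where $opt(\ell)$ is the least value of a solution.

A *reduction* from $X$ to an instance $Y$ consists of two maps of solutions, $x\mapsto y^x\in Y$ and $y\mapsto x^y\in X$, and a map of scenarios $\ell\mapsto c^\ell$, such that for all $x$, $y$ and $\ell$

$$R(y^x,c^\ell)\le R(x,\ell)\qquad\text{and}\qquad R(x^y,\ell)\le R(y,c^\ell).\tag{1}$$

The three maps are otherwise arbitrary. The definition abstracts Propositions 1 and 2 of [1]; related notions appear in [4]. Reductions compose. Condition (1) holds whenever, for some constant $\kappa_\ell$,

$$val(y^x,c^\ell)\le val(x,\ell)+\kappa_\ell\qquad\text{and}\qquad val(x^y,\ell)+\kappa_\ell\le val(y,c^\ell),\tag{2}$$

because the two optimal values then differ by $\kappa_\ell$. In particular, our lower bounds cover the value-preserving reductions used for min-max problems.

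We consider the two following problems.

WEIGHTED MATCHING

**Input:** A simple graph $H$ on $N$ vertices having a perfect matching.

**Solutions:** The perfect matchings of $H$.

SET PARTITIONING

**Input:** A set $U$ of $p\ge2$ elements and nonempty subsets $S_1,\dots,S_m$, some of which partition $U$.

**Solutions:** The sets $x\subseteq\{1,\dots,m\}$ such that the $S_j$, $j\in x$, partition $U$.

The assignment problem is WEIGHTED MATCHING in a complete bipartite graph. Shortest path in an acyclic network without parallel arcs reduces to an assignment instance with at most twice as many vertices [1, 9].

For an instance $X$ of SET PARTITIONING, let $X^+$ be the instance obtained by adding the set $S_0=U$. Its only new solution is the outside option $x^0=\{0\}$. A *block* of $x\in X$ is a nonempty union of sets $S_j$ with $j\in x$.

Let $\delta(B)$ be the set of edges with exactly one end in $B$, and let $\chi$ denote incidence vectors. By Edmonds' theorem [5], the perfect matching polytope is described by $y\ge0$, $y(\delta(v))=1$ for each vertex $v$, and $y(\delta(B))\ge1$ for each odd set $B$. Hence, by duality, if a perfect matching $M$ is optimal under $c$, then

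$$c=\sum_v\pi_v\,\chi^{\delta(v)}+\sum_{B\in\mathcal B(c)}\beta_B\,\chi^{\delta(B)}+r.\tag{3}$$

Here $r\ge0$ vanishes on $M$, each $\beta_B$ is positive, and each $B\in\mathcal B(c)$ is an odd set with $|M\cap\delta(B)|=1$. By Carathéodory's theorem, we may take $|\mathcal B(c)|\le N^2$.

If $M'$ is also optimal under $c$, comparing the two values in (3) shows that $r$ vanishes on $M'$ and that $|M'\cap\delta(B)|=1$ for all $B\in\mathcal B(c)$.

## 3 Decomposition of a reduction to the weighted matching problem

Throughout this section, $X$ is an instance of SET PARTITIONING, and we fix a reduction from $X^+$ to WEIGHTED MATCHING in a graph $H$ on $N$ vertices.

For $0\le j\le m$, let $c^j$ be the image of the scenario in which $S_j$ costs 1 and all other sets cost 0. For $u\in U$, let

$$\hat c^{\,u}=\sum_{0\le j\le m,\ u\in S_j}c^j .$$

The $m+p$ vectors $c^1,\dots,c^m$ and $\hat c^{\,u}$, $u\in U$, are called *tests*. Let $M=y^{x^0}$ be the matching that represents the outside option. For an $M$-alternating cycle $C$, put $d(C)=\chi^{M\triangle C}-\chi^M$.

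**Proposition 1.** *The matching $M$ is optimal under every test. For each $x\in X$, there are an $M$-alternating cycle $C_x$ and a number $\gamma_x>0$ such that:*

(i) *$M\triangle C_x$ is optimal under every $\hat c^{\,u}$, and under every $c^j$ with $1\le j\le m$ and $j\notin x$;*

(ii) *$c^j\cdot d(C_x)=\gamma_x x_j$ for $1\le j\le m$.*

*Proof.* Each unit scenario has optimal value 0 in $X^+$. So (1) gives $R(y^x,c^j)\le x_j$ for $x\in X^+$, and $x^y_j\le R(y,c^j)$ for every perfect matching $y$. We draw three conclusions.

- (a) The matching $y^x$ is optimal under $c^j$ whenever $x_j=0$.
- (b) The matching $y^x$ is optimal under $\hat c^{\,u}$. Indeed, $\sum_{j:u\in S_j}R(y,c^j)$ differs from $val(y,\hat c^{\,u})$ by a constant. It is at least 1 for all $y$, and at most 1 for $y=y^x$.
- (c) The matching $M$ is not optimal under $c^0$. Otherwise it would be optimal under every $c^j$, and $x^M$ would be empty.

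Facts (a) and (b) show that $M$ is optimal under every test.

Let $x\in X$. The set $M\triangle y^x$ is a disjoint union of alternating cycles. By (a) and (c), one of them, which we call $C_x$, satisfies $c^0\cdot d(C_x)=-\gamma_x<0$. If $M$ and $y^x$ are both optimal under $c$, then the numbers $c\cdot d(C)$ for these cycles are nonnegative and sum to 0, so all of them vanish. This proves (i), and also (ii) for $j\notin x$.

For $j\in x$, choose $u\in S_j$. Then $0=\hat c^{\,u}\cdot d(C_x)=-\gamma_x+c^j\cdot d(C_x)$. □

**Remark 1.** The rest of this section uses the reduction only through Proposition 1. That proposition remains true if (1) is replaced by the following assumption: the map of scenarios is affine, and both maps of solutions send optimal solutions to optimal solutions. Facts (a) and (c) are then immediate. For (b), $\hat c^{\,u}$ is a positive multiple of the image of the average of the unit scenarios with $u\in S_j$, and all solutions are optimal under this average.

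We would like to cut the cycles into segments and compare segments with the same ends. In a bipartite graph, the odd sets can be omitted from (3), and the cost of a segment of an optimal cycle depends only on its ends. In a general graph, it also depends on the directions in which the cycle crosses the odd sets. We therefore cut the cycles so that two odd sets determine all the directions that matter.

Let $\mathcal B$ be the union of the families $\mathcal B(c)$ over all tests $c$, so that $|\mathcal B|\le(m+p)N^2$. The *base* of $B\in\mathcal B$ is the unique edge of $M\cap\delta(B)$.

Orient each cycle $C=C_x$, and write its arcs as $e_h=(v_h,v_{h+1})$ for $0\le h<\lambda$, with $v_\lambda=v_0$ and $e_\lambda=e_0$. Let $\sigma(e)=-1$ for $e\in M$, and $\sigma(e)=1$ otherwise. A *segment* is an interval $A=[i,k]$ with $0\le i<k\le\lambda$, and its vector is

$$d(A)=\sum_{i\le h<k}\sigma(e_h)\,\chi^{\{e_h\}} .$$

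Thus $d([0,\lambda])=d(C)$.

A set $B\in\mathcal B$ satisfies $|(M\triangle C)\cap\delta(B)|=1$ in exactly two cases. Either $C$ has no edge in $\delta(B)$, or it has exactly two, one of which is the base. In the second case we call $B$ a *chord* of $C$. Its *positions* are the indices $a<b$ of these two edges in $\{0,\dots,\lambda-1\}$.

For a chord $B$, put $\varepsilon_B(C)=1$ if $C$ leaves $B$ by the base, and $\varepsilon_B(C)=-1$ otherwise. Then

$$\sigma(e_h)=\varepsilon_B(C)\,\big(\chi^B(v_{h+1})-\chi^B(v_h)\big)\qquad\text{for } e_h\in\delta(B).\tag{4}$$

Summing along a segment gives

$$\chi^{\delta(B)}\cdot d([i,k])=\varepsilon_B(C)\,\big(\chi^B(v_k)-\chi^B(v_i)\big).\tag{5}$$

The *guard* of a chord $B_0$ is the triple $(B_0,f,f')$, where $C$ enters $B_0$ by the arc $f$ and leaves it by the arc $f'$. A set $B$ *splits* this guard if it contains some but not all of the end vertices of $f$ and $f'$. A chord splits the guard of $B_0$ whenever its positions meet or interleave with those of $B_0$. We also allow an empty guard, which no set splits.

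We now build a binary tree of segments of $C$, each carrying a left and a right guard. The root is $[0,\lambda]$, with two empty guards. A segment $[i,k]$ with $k-i\ge2$ and guards $(g,g')$ has the children $[i,h]$, with guards $(g,g'')$, and $[h,k]$, with guards $(g'',g')$. The position $h$ and the guard $g''$ are chosen as follows.

1. If some chord has positions with $a\le i<b<k$, take one with $a$ smallest. Let $h=b$, and let $g''$ be its guard.
2. Otherwise, let $h=i+1$, and let $g''$ be empty.

The *type* of a segment $[i,k]$ with guards $(g,g')$ is $(e_i,e_k,g,g')$, where $e_i$ and $e_k$ are regarded as oriented edges of $H$. A nonempty guard is determined by $B_0$ and its arc outside $M$. Hence there are at most $(m+p)N^4$ guards, and the number of types, over all the trees together, is at most

$$q=(m+p)^2N^{12}.$$

**Proposition 2.** *The trees given by rules 1 and 2 have the following properties.*

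(i) *Let $[i,k]$ have guards $(g,g')$. Every chord with $a<i<b<k$ splits $g$, and every chord with $i<a<k<b$ splits $g'$.*

(ii) *Let $A$ and $A'$ be segments of the same type in the trees of $C_x$ and $C_{x'}$. If $M\triangle C_x$ and $M\triangle C_{x'}$ are both optimal under a test $c$, then $c\cdot d(A)=c\cdot d(A')$.*

*Proof.* (i) At the root there are no such chords. When $[i,k]$ is divided at $h$, the claims for $g$ and $g'$ are inherited. We must check that $g''$ is split by every chord with $i<a<h<b$ and by every chord with $a<h<b<k$.

Under rule 2, neither kind exists. Under rule 1, let $(a_0,h)$ be the positions of the chosen chord. A chord of the first kind satisfies $a_0<a<h<b$. A chord of the second kind satisfies $a_0\le a<h<b$: this is clear if $a>i$, and follows from the minimality of $a_0$ if $a\le i$. In both cases its positions meet or interleave with $(a_0,h)$.

(ii) Let $A=[i,k]$. We compare the contributions of the terms of (3).

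The vector $r$ vanishes on $M$, $M\triangle C_x$ and $M\triangle C_{x'}$, hence on both cycles. Since signs alternate, the vertex terms contribute $\sigma(e_i)\pi_{v_i}-\sigma(e_k)\pi_{v_k}$, which depends only on the type.

Now let $B\in\mathcal B(c)$. Each of the two cycles either avoids $\delta(B)$ or has $B$ as a chord. If $B$ does not separate $v_i$ from $v_k$, it contributes 0 to both segments, by (5). Otherwise $B$ is a chord of both cycles, and it suffices to prove that $\varepsilon_B(C_x)=\varepsilon_B(C_{x'})$.

If $\delta(B)$ contains an arc that both cycles traverse in the same direction, this follows from (4). So assume that it contains none. Then $e_i,e_k\notin\delta(B)$, and the positions of $B$ on $C_x$ satisfy $a<i<b<k$ or $i<a<k<b$. By (i), $B$ splits a guard $(B_0,f,f')$ of the common type. Since $f,f'\notin\delta(B)$, one of these two arcs lies inside $B$ and the other lies outside.

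Take either cycle and delete $f$ and $f'$. What remains is a path from $f$ to $f'$ inside $B_0$ and a path from $f'$ to $f$ outside $B_0$. Each path contains exactly one edge of $\delta(B)$. The base of $B$ is on the first path if and only if its ends lie in $B_0$. The first path leaves $B$ if and only if $f$ lies inside $B$, and the second path does the opposite. Neither condition depends on the cycle, so the two cycles traverse the base in the same direction. This contradicts our assumption and completes the proof. □

We can now state the main result of this section. A *pattern* is a pair $(z,\mathcal P)$, where $z\subseteq\{1,\dots,m\}$ indexes disjoint sets and $\mathcal P$ is a partition of the elements that these sets do not cover. A solution $x$ *fits* the pattern if $z\subseteq x$ and every other set of $x$ lies within one class of $\mathcal P$.

**Proposition 3.** *There is a list of at most $\Lambda=4(m+p)^6N^{36}$ patterns with the following property. For every $x\in X$ and every nonempty $W\subseteq U$, the solution $x$ fits a listed pattern $(z,\mathcal P)$ such that $|P\cap W|\le\frac34|W|$ for all $P\in\mathcal P$.*

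*Proof.* For a segment $A$ of one of the trees, let $\rho(A)=(c^j\cdot d(A))_{1\le j\le m}$.

Fix a type $\tau$ and an index $j$. By Propositions 1(i) and 2(ii), $\rho_j(A)$ takes a single value over all segments of type $\tau$ in the trees of solutions not containing $j$. Call this value $w^\tau_j$, and put $w_j^\tau=0$ if there is no such segment.

For a segment $A$ of type $\tau$ in the tree of $C_x$, define

$$\varphi(A)=\rho(A)-w^\tau,\qquad F_A(u)=\sum_{1\le j\le m,\ u\in S_j}\varphi_j(A)\quad(u\in U).$$

The support of $\varphi(A)$ is contained in $x$, so $F_A$ is constant on each set of $x$. Moreover,

$$F_A(u)=\hat c^{\,u}\cdot d(A)-\sum_{1\le j\le m,\ u\in S_j}w^\tau_j\;-\;c^0\cdot d(A).$$

The first term depends only on $\tau$ and $u$, by Proposition 2(ii). So does the second, while the third does not depend on $u$. Hence the partition $\mathcal P^\tau$ of $U$ into the level sets of $F_A$ depends only on $\tau$. We list the patterns $(\emptyset,\mathcal P^\tau)$. A solution $x$ fits this pattern for every type $\tau$ in its tree.

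Next, we attach to the tree of $C_x$ three kinds of vectors $\xi$, called *residues*:

- for a segment $A$ with children $A_1,A_2$, of types $\tau,\tau_1,\tau_2$, the vector $\varphi(A)-\varphi(A_1)-\varphi(A_2)=w^{\tau_1}+w^{\tau_2}-w^\tau$;
- for a leaf $A=[i,i+1]$, the vector $\varphi(A)$, which is determined by the type because $d(A)=\sigma(e_i)\chi^{\{e_i\}}$;
- for the root $A$, of type $\tau$, the vector $\varphi(A)-\gamma_xx$, which equals $-w^\tau$ by Proposition 1(ii).

Over all the trees, at most $q^3+2q$ residues occur. Each residue of $x$ has its support in $x$. For a residue $\xi$, let $U_\xi$ be the set of elements not covered by the sets in its support. We list the pattern formed by this support and the single class $U_\xi$, with no class if $U_\xi$ is empty. A solution fits the patterns of all its residues. The whole list has at most $q^3+3q\le\Lambda$ members.

Suppose that the statement fails for some $x$ and $W$. Then, for every segment $A$ in the tree of $C_x$, the function $F_A$ takes some value $t(A)$ on more than three quarters of $W$. Likewise, $U_\xi$ contains more than three quarters of $W$ for every residue $\xi$ of $x$.

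Any four such subsets of $W$ have a common element, and $\sum_{j:u\in S_j}\xi_j=0$ for $u\in U_\xi$. The three kinds of residues therefore give

$$t(A)=t(A_1)+t(A_2),\qquad t(\text{leaf})=0,\qquad t(\text{root})=\gamma_x .$$

The first two relations force $t(\text{root})=0$, which contradicts $\gamma_x>0$. □

## 4 Set partitioning case

We prove here that, once an outside option is present, shortest path, assignment and weighted matching are equally powerful targets, up to a quasi-polynomial change in size.

**Theorem 1.** *Let $X$ be an instance of* SET PARTITIONING *with $p$ elements and $m$ sets.*

(i) *If $X$ reduces to shortest path in an acyclic network with $a$ arcs, then $X^+$ reduces to shortest path in an acyclic network with $a+2$ arcs, and to an assignment instance with $O(a)$ vertices.*

(ii) *If $X^+$ reduces to* WEIGHTED MATCHING *on $N$ vertices, then $X$ reduces to shortest path in a series-parallel network with $((m+p)N)^{O(\log p)}$ arcs.*

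*Proof.* (i) Let $s$ and $t$ be the terminals. Consider a scenario $\ell$ of $X$, together with a cost $\ell_0$ for the outside option. Add a new origin $s'$, an arc $(s',s)$ of length $opt(\ell)$, and an arc $(s',t)$ of length $\ell_0+opt(c^\ell)$. The last arc represents $x^0$. Then (2) holds with the constant $opt(c^\ell)$. To reach assignment, subdivide parallel arcs and apply the reduction of [1, 9].

(ii) For every set $W$ that is a block of some solution, we define a network $D(W)$ whose arcs are labelled by indices $j$. The definition is by induction on $|W|$.

Call a listed pattern $(z,\mathcal P)$ *usable* if it is fitted by some solution having $W$ as a block, and $|P\cap W|\le\frac34|W|$ for all $P\in\mathcal P$. By Proposition 3, a usable pattern exists. For such a pattern, $W$ is the disjoint union of the sets $S_j\subseteq W$ with $j\in z$ and of the nonempty sets $P\cap W$. The latter are again blocks.

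Form the series composition of one arc labelled $j$ for each of these sets $S_j$, and of one copy of $D(P\cap W)$ for each of these blocks. Let $D(W)$ be the parallel composition of the resulting networks over all usable patterns.

By induction, the labels of every path through $D(W)$ form a partition of $W$. By induction and Proposition 3, if $W$ is a block of $x$, then the sets of $x$ inside $W$ are the labels of some path. So the label sets of the paths through $D(U)$ are exactly the solutions in $X$. Giving length $\ell_j$ to each arc labelled $j$, we obtain (2) with $\kappa_\ell=0$.

Finally, if $|W|<(4/3)^h$, then $D(W)$ has at most $|W|\Lambda^h$ arcs. Indeed, it has at most $\Lambda$ branches, and by induction each branch has at most $|W|\Lambda^{h-1}$ arcs. Taking $W=U$ and $h=O(\log p)$ gives the bound. □

## 5 Assignment and minimum cut cases

Using Proposition 3 directly avoids the logarithmic loss of Theorem 1. We need the following consequence.

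**Proposition 4.** *Suppose that $X^+$ reduces to* WEIGHTED MATCHING *on $N$ vertices and that $|S_j|\le 3p/4$ for $1\le j\le m$. Then there is a list of at most $\Lambda$ sets $T\subseteq U$, with $p/4\le|T|\le3p/4$, such that every $x\in X$ has a listed set as a block.*

*Proof.* Apply Proposition 3 with $W=U$. For each pattern whose classes have at most $3p/4$ elements, regard the sets of $z$ as additional classes. If some class has at least $p/4$ elements, take it as $T$. Otherwise, add classes to $T$ until its size first reaches $p/4$. In both cases $T$ is a block of every solution that fits the pattern. □

### 5.1 Size of reductions from ASSIGNMENT WITH OUTSIDE OPTION

We first show that the assignment problem cannot absorb its own outside option, even with the help of non-bipartite graphs.

ASSIGNMENT WITH OUTSIDE OPTION

**Input:** The complete bipartite graph on $n\ge2$ agents and $n$ tasks, and one extra item.

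**Solutions:** The perfect matchings, and the set consisting of the extra item alone.

**Theorem 2.** *Every reduction from* ASSIGNMENT WITH OUTSIDE OPTION *to* WEIGHTED MATCHING *uses a graph with $2^{\Omega(n)}$ vertices. There is a reduction to assignment with $2^{O(n)}$ vertices.*

*Proof.* The instance is $X^+$, where $U$ consists of the $p=2n$ agents and tasks, and the $m=n^2$ sets are the agent–task pairs.

A set $T$ from Proposition 4 can be a block of an assignment only if it consists of $k$ agents and $k$ tasks, where $n/4\le k\le3n/4$. It is then a block of exactly $k!\,(n-k)!$ assignments. Since $\binom nk\ge2^{\min(k,n-k)}\ge2^{n/4}$, the list has at least $2^{n/4}$ members. Therefore

$$4(n^2+2n)^6N^{36}\ge2^{n/4}.$$

For the upper bound, take the network whose nodes are the sets $I$ of tasks. For each task $b\notin I$, an arc from $I$ to $I\cup\{b\}$ assigns agent $|I|+1$ to $b$. Its paths from the empty set to the full set are the assignments, so Theorem 1(i) applies. □

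### 5.2 Size of reductions from MINIMUM $s$–$t$ CUT

A cut problem can contain an outside option of its own: if $s$ has degree one, one may cut its only edge.

MINIMUM $s$–$t$ CUT

**Input:** An undirected graph on $n$ vertices, with two terminals $s$ and $t$.

**Solutions:** The edge sets $\delta(S)$ with $s\in S$ and $t\notin S$.

We use cubic expanders. There is a constant $\eta>0$ such that, for every large even $\nu$, some cubic graph $G_0$ on $\nu$ vertices satisfies $|\delta(V')|\ge\eta\min(|V'|,\nu-|V'|)$ for all vertex sets $V'$ [3].

**Theorem 3.** *For every large $n$, there is an instance of* MINIMUM $s$–$t$ CUT *with $n$ vertices and $O(n)$ edges for which every reduction to* WEIGHTED MATCHING *uses a graph with $2^{\Omega(n)}$ vertices. Every instance with $n$ vertices reduces to assignment with $2^{O(n)}$ vertices.*

*Proof.* For the upper bound, use one route from the origin to the destination for each cut, and reduce this shortest path instance to assignment.

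For the lower bound, subdivide every edge of $G_0$ once. This gives a bipartite graph $G$ of maximum degree 3. Its sides are the set $V_1$ of original vertices and the set $V_2$ of new ones. Let $U$ be its set of $p=3\nu$ edges. Let $X$ be the instance whose sets are the stars $\delta(v)$ of $G$ and the singletons of $U$. A solution consists of the stars of a stable set of $G$, completed by singletons.

Add vertices $s,o,t$ to $G$. Join $o$ to $s$ and to all of $V_1$, and join $t$ to all of $V_2$. The resulting graph $G'$ has $5\nu/2+3$ vertices and $O(\nu)$ edges. We take the largest even $\nu$ with $5\nu/2+3\le n$ and pad with isolated vertices.

We claim that $X^+$ reduces to MINIMUM $s$–$t$ CUT in $G'$. For $v_1\in V_1$ and $v_2\in V_2$, identify the edges $so$, $ov_1$, $v_1v_2$, $v_2t$ of $G'$ with the sets $S_0$, $\delta(v_1)$, $\{v_1v_2\}$, $\delta(v_2)$, respectively. The sets containing the element $v_1v_2$ then form the path $s,o,v_1,v_2,t$, so every cut covers $U$.

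Conversely, every solution of $X^+$ is a cut. The outside option is $\delta(\{s\})$, and the solution given by a stable set $I$ is $\delta(S)$ for

$$S=\{s,o\}\cup(V_1\setminus I)\cup(V_2\cap I).$$

Given a scenario $\ell$, let $K=\sum_j\ell_j$, and give the edge identified with $S_j$ the cost $\ell_j+K|S_j|$. A solution $x\in X^+$, regarded as a cut, has value $val(x,\ell)+Kp$. Any other cut covers some element at least twice, so its value is at least $K(p+1)\ge\ell_0+Kp$. We map such cuts to $x^0$. Then (2) holds with $\kappa_\ell=Kp$, which proves the claim.

Hence a reduction from this cut instance to a graph on $N$ vertices gives one from $X^+$, and Proposition 4 applies. Let $T$ be a listed set, and let $Z$ be the set of vertices of $G$ incident with both $T$ and $U\setminus T$. If $T$ is a block of a solution, then the corresponding stable set avoids $Z$.

We show that $Z$ is large. Let $V'$ be the set of vertices of $V_1$ whose three edges lie in $T$, and define $V''$ in the same way for $U\setminus T$. Every edge has exactly one end in $V_1$, so both $|V'|$ and $|V''|$ are at least $\nu/4-|Z|$. For each edge of $G_0$ leaving $V'$, either its subdividing vertex or its other end lies in $Z$. Thus

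$$3|Z|\ge\eta\,(\nu/4-|Z|),$$

and $|Z|=\Omega(\nu)$.

Mark each vertex of $G$ independently with probability $1/2$. Let $I$ be the stable set of marked vertices that have no marked neighbor. Each vertex belongs to $I$ with probability at least $1/16$, and these events are independent for vertices at pairwise distance at least 3. A ball of radius 2 has at most 10 vertices, so $Z$ contains at least $|Z|/10$ such vertices. Hence $I$ avoids $Z$ with probability at most $(15/16)^{|Z|/10}=2^{-\Omega(\nu)}$.

The list must account for every stable set, so $\Lambda\ge2^{\Omega(\nu)}$. Since $m+p=O(\nu)$, we obtain $N\ge2^{\Omega(n)}$. □

## 6 Conclusions

For set partitioning problems with an outside option, we have shown that reductions to weighted matching can be replaced by reductions to shortest path, at quasi-polynomial cost. The lower bounds concern the size of reductions, not running times: an outside option is of course easy to handle algorithmically.

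By Remark 1, the lower bounds of Theorems 2 and 3 also hold for reductions that have an affine scenario map and merely preserve optimality. For Theorem 3, note that the scenario map from $X^+$ to cuts is linear. In particular, the bounds hold for affine reductions that distort regrets by any finite factor.

Theorem 2 also has an algebraic form, in the terminology of [7]. If $\mathrm{per}_n+x_0$ is a monotone projection of the perfect matching polynomial of $K_N$, then $N=2^{\Omega(n)}$. Indeed, such a projection sends the perfect matchings of its nonzero edges onto the monomials of $\mathrm{per}_n+x_0$, which gives (2).

We leave three questions open. Can the bound of Theorem 1(ii) be made polynomial by using general acyclic networks? Do the lower bounds for general graphs survive when values, rather than regrets, may be distorted by a constant factor? Does global minimum cut have a reduction of polynomial size to weighted matching?
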